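# On the Doubly Exponential Gap Between Robust and Strong Robust Safety for Relay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong robust safety, introduced by Maghenem and Karaki, asks a differential inclusion to tolerate sensor noise in addition to actuator noise. We estimate how much sensor noise a given actuator margin guarantees for relay systems, whose velocities lie in the unit cube and depend only on the signs of the $n$ coordinates. Suppose that such a system stays safe when its velocities, its initial set, and its unsafe set are all enlarged by $\varepsilon$. We first show that it has a constant strong robust-safety margin, even if the sets are unbounded. For fixed $n\ge2$ and $\varepsilon\to0$, this margin is at least $\exp(-\varepsilon^{-(n-1)-o(1)})$. We then construct systems whose margin is at most $\exp(-\varepsilon^{-(n-O(\log n))})$ for large $n$ and sufficiently small $\varepsilon$. Even for $\varepsilon=10^{-3}$, the margin can be doubly exponentially small in $n$.

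## I. Introduction

A feedback loop is perturbed both when it measures the state and when it applies the input. Under a Lipschitz feedback law, a small measurement error acts as a small input error, so one safety analysis covers both. A relay behaves differently, since an arbitrarily small measurement error can flip its output. This paper asks what an actuator margin still says about sensing in that situation.

### A. Motivation

Consider the differential inclusion
$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n,$$
and, for constants $\varepsilon,\delta\ge0$, its perturbed version
$$\Sigma_{\varepsilon,\delta}:\quad \dot x\in \operatorname{co}F(x+\delta\mathbb B)+\varepsilon\mathbb B .$$
A system is *safe* with respect to $(X_o,X_u)$ if none of its solutions goes from $X_o$ to $X_u$.

**Definition 1 (Margins [1], [2]).** A number $\varepsilon>0$ is a *robust-safety margin* if $\Sigma_{\varepsilon,0}$ is safe. A number $\delta>0$ is a *strong robust-safety margin* if $\Sigma_{\delta,\delta}$ is safe. When such a $\delta$ exists, $\Sigma$ is *uniformly strongly robustly safe*.

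The nonuniform notions allow continuous positive functions of $x$ as margins. If $F$ is $\Lambda$-Lipschitz with convex images, a robust-safety margin $\varepsilon$ gives the strong margin $\varepsilon/(1+\Lambda)$. We look for the formula that replaces this one for relays.

### B. Background

Maghenem and Karaki [1] prove that robust safety implies strong robust safety when $F$ is continuous. Their Example 1, a scalar relay with touching initial and unsafe sets, shows that the implication can fail otherwise. Their Theorem 2 extends the converse results in [3]–[5]. It states that, if $F$ is upper semicontinuous with nonempty compact convex images and $X_o,X_u$ have disjoint closures, then strong robust safety is equivalent to the existence of a strict $C^1$ barrier certificate. Their Theorems 3 and 4 provide constant strong margins, under either a boundedness assumption or barrier inequalities combined with a continuity estimate on $F$. None of these results bounds the strong margin of a discontinuous system in terms of its actuator margin.

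Perturbation estimates are available for planar patchy fields in generic position [6] and for strengthened one-sided Lipschitz inclusions [7]. Shadowing for piecewise smooth fields with sliding is studied in [8]. The closest analogue of our question concerns timed automata. Under a progress assumption on cycles, vanishing clock drift and vanishing guard enlargement produce the same reachable set [9], [10]. Admissible enlargements are bounded by pumping cycles in [11]. We borrow the idea of pumping.

Our examples build on computation with piecewise constant derivatives [12], clocked copying between two banks of variables [13], computation on a shrinking scale [14], and noise-tolerant simulation of machines [15], [16].

### C. Contributions

Let $\Delta(n,\varepsilon)$ be the worst strong margin among relay systems in $\mathbb R^n$ that are safe with tolerance $\varepsilon$ on the velocities, the initial set, and the unsafe set. Theorems 1 and 2 give an absolute constant $c$ such that, for $n\ge29$ and $\varepsilon\le10^{-5}/n$,
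$$\left(\frac1{c\,n\,\varepsilon\ln(1/\varepsilon)}\right)^{n-2\lceil\log_2n\rceil-18}\le\ \ln\frac1{\Delta(n,\varepsilon)}\ \le\left(\frac{c\,n^4\ln(n/\varepsilon)}{\varepsilon}\right)^{n-1}.\tag{1}$$
In particular, when $n\to\infty$ and $\ln(1/\varepsilon)/\ln n\to\infty$,
$$\ln\ln\frac1{\Delta(n,\varepsilon)}=(1+o(1))\,n\ln\frac1\varepsilon .$$

The right inequality in (1) shows that the passage from robust to strong robust safety survives for relays with these tolerances. It requires no transversality and no boundedness of the sets. The left inequality shows that a doubly exponential loss is unavoidable. To our knowledge, both estimates are new.

Section II contains preliminaries. Section III formulates the problem and gives a three-dimensional example. Sections IV and V establish the two sides of (1).

**Notation.** We use the maximum norm $|\cdot|$ and its unit ball $\mathbb B$. Passing to the Euclidean balls of [1] changes margins by a factor of at most $\sqrt n$. The function $\operatorname{sgn}$ acts coordinatewise, with $\operatorname{sgn}0=0$. The vector $x_I$ collects the coordinates of $x$ indexed by $I$, and $e_j$ is the $j$th basis vector. In estimates, $a\pm b$ denotes a number in $[a-b,a+b]$.

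## II. Preliminaries

### A. Relay Systems

We call $\Sigma$ a *relay system* if the following assumption holds.

**Assumption 1.** The map $F$ is upper semicontinuous, its images are nonempty compact convex subsets of $\mathbb B$, and $F(x)$ depends only on $\operatorname{sgn}x$.

The main example is the Filippov regularization of $\dot x=f(\operatorname{sgn}x)$, where $f:\{-1,1\}^n\to\mathbb B$:
$$F(x)=\operatorname{co}\{f(s): s_ix_i\ge0\ \text{ for all } i\}.\tag{2}$$

Solutions are locally absolutely continuous and satisfy the inclusion almost everywhere. An *$\varepsilon$-solution* is a solution to $\Sigma_{\varepsilon,0}$, possibly of zero duration. Relay systems have the following properties.

- **P1.** If each $x_i$ is zero or has the sign of $y_i$, then $F(y)\subset F(x)$. Indeed, $F(x+ty)=F(y)$ for $t>0$, and we can let $t\to0$.
- **P2.** If $\phi$ is an $\varepsilon$-solution, so is $t\mapsto\lambda\phi(t/\lambda)$ for every $\lambda>0$. Also, $-F$ satisfies Assumption 1, so our lemmas apply in reversed time.
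- **P3.** For $\varepsilon\le1$, the solutions to $\Sigma_{\varepsilon,\delta}$ are $2$-Lipschitz. A solution to $\Sigma$ defined on $[0,\infty)$ starts from every point [17].

### B. Dynamics Near a Face

Split the indices into a nonempty set $I$ and its complement $J$, and fix $s\in\{-1,1\}^J$. The *frozen system* and the *transverse system* are, respectively,
$$\dot x\in F(x_I,s),\quad x\in\mathbb R^n,\qquad\qquad \dot u\in\{v_I:v\in F(u,s)\},\quad u\in\mathbb R^I .$$
Both are relay systems. The frozen system is invariant under translations of $x_J$, and it agrees with $\Sigma$ where $\operatorname{sgn}x_J=s$.

Every transverse $\varepsilon$-solution $u$ *lifts* to a frozen $\varepsilon$-solution whose $J$-part is $1$-Lipschitz and has any prescribed initial value. To obtain the lift, select a measurable $v(t)\in F(u(t),s)$ with $|v_I(t)-\dot u(t)|\le\varepsilon$ [18, Chapter 8], and integrate $v_J$.

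## III. Problem Formulation

A tolerance on the velocities alone cannot bound the strong margin. For instance, take $\dot x=\operatorname{sgn}x$, regularized as in (2), with $X_o=\{a\}$, $a>0$, and $X_u=\{-1\}$. It has the robust-safety margin $1/2$, but no strong margin larger than $a$. We therefore give the sets a tolerance as well.

**Definition 2 ($\varepsilon$-safety).** System $\Sigma$ is *$\varepsilon$-safe* with respect to $(X_o,X_u)$ if $\Sigma_{\varepsilon,0}$ is safe with respect to $(X_o+\varepsilon\mathbb B,\,X_u+\varepsilon\mathbb B)$.

**Definition 3 (Worst-case margin).** Let $\delta^*(\Sigma,X_o,X_u)$ be the supremum of the strong robust-safety margins, or zero if there is none. Then $\Delta(n,\varepsilon)$ is the infimum of $\delta^*$ over all relay systems in $\mathbb R^n$ and all pairs of sets for which they are $\varepsilon$-safe.

Our problem is to estimate $\Delta(n,\varepsilon)$. Already for $n=3$, no power of $\varepsilon$ is a lower bound.

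**Example 1.** Let $0<\varepsilon\le10^{-3}$ and $\kappa=40\varepsilon$. We show that
$$\Delta(3,\varepsilon)\le 2^{\,1-1/(27\varepsilon)} .$$
For each $i$, use the coordinates $(x_i,x_{i+1},x_{i+2})$, with indices modulo $3$, and set
$$f(+,+,-)=(-1,\tfrac12,\kappa),\qquad f(-,+,-)=(-\tfrac12,0,1).$$
This defines $f$ on six orthants. Let $f=(1,1,1)$ on the positive orthant and $f=-(1,1,1)$ on the negative one. Take $F$ as in (2), $X_o=\{(-1,1,-1)\}$, and $X_u=(-\infty,-1]^3$.

A *stage* begins when $(x_i,x_{i+1},x_{i+2})=(P,0,-\varrho P)$ with $P>0$ and $0<\varrho\le2$. Every $\varepsilon$-solution from $X_o+\varepsilon\mathbb B$ reaches such a point while keeping $x_2>0$. From the beginning of a stage, it enters the orthant $(+,+,-)$, and two cases arise.

- If $x_i$ vanishes before $x_{i+2}$, the state becomes $(0,P(\frac12\pm2\varepsilon),-\varrho'P)$ with $0<\varrho'\le\varrho-\kappa+2\varepsilon$. The solution then crosses the orthant $(-,+,-)$ and reaches $(-\varrho'P(\frac12\pm2\varepsilon),P(\frac12\pm5\varepsilon),0)$. A new stage begins, with index $i+1$ and ratio at most $\varrho'(1+15\varepsilon)\le\varrho-8\varepsilon$.
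- Otherwise, $x_{i+2}$ vanishes while $x_i\ge0$ and $x_{i+1}>0$. On the half-space $x_{i+1}>0$ we have $\dot x_{i+2}\ge\kappa-\varepsilon$, so $x_{i+2}$ immediately becomes positive. Then $\dot x_i\ge\kappa-\varepsilon$ too, and the solution enters the positive orthant for good.

The first case can occur only finitely many times. Some coordinate is therefore positive at all times, and $\Sigma$ is $\varepsilon$-safe.

For the unperturbed solution, the first stage has $P=1$ and $\varrho=3/2$. Each completed stage halves $P$ and subtracts $\kappa$ from $\varrho$. Hence the solution visits a point $x^*$ with $|x^*|\le2^{1-3/(2\kappa)}\le 2^{1-1/(27\varepsilon)}$. If $\delta\ge|x^*|$, then $t\mapsto x^*-t(1,1,1)$ solves $\Sigma_{\delta,\delta}$ and reaches $X_u$. □

In this example, the ratio $\varrho$ counts the contractions and stops them before the origin is reached. Section V builds much longer counters, and Section IV limits what any such mechanism can achieve.

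## IV. A Guaranteed Margin

The main tool is a shadowing estimate whose constant depends neither on $F$ nor on the time horizon. Its proof is in Appendix I.

**Proposition 1.** Let $n\ge2$ and $0<\gamma\le1$. There exists $\Gamma=\Gamma(n,\gamma)\ge1$, with
$$\ln\Gamma\le\big(c\,n^4\gamma^{-1}\ln(n/\gamma)\big)^{n-1}$$
for an absolute constant $c$, such that the following holds under Assumption 1. If $0\le\varepsilon\le1-\gamma$, $\delta>0$, and $\phi$ solves $\Sigma_{\varepsilon,\delta}$ on a compact interval, then some $(\varepsilon+\gamma)$-solution $\psi$ on that interval satisfies $|\psi(t)-\phi(t)|\le\Gamma\delta$ for all $t$.

**Theorem 1.** Let $n\ge2$ and $0<\varepsilon\le1$. Every $\varepsilon$-safe relay system in $\mathbb R^n$ is uniformly strongly robustly safe. Moreover, for an absolute constant $c$,
$$\Delta(n,\varepsilon)\ge\exp\Big(-\big(c\,n^4\varepsilon^{-1}\ln(n/\varepsilon)\big)^{n-1}\Big).$$

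*Proof.* Let $\delta=\varepsilon/(2\Gamma(n,\varepsilon/2))$, and suppose that a solution to $\Sigma_{\delta,\delta}$ goes from $X_o$ to $X_u$. By Proposition 1, a $(\delta+\varepsilon/2)$-solution stays within $\varepsilon/2$ of it. Since $\delta\le\varepsilon/2$, this contradicts $\varepsilon$-safety. Thus $\Delta(n,\varepsilon)\ge\delta$, and the estimate follows after enlarging $c$. ■

**Remark 1.** The sets $X_o$ and $X_u$ are arbitrary. Sliding, repelling surfaces, and accumulations of switches are all allowed. By [1, Theorem 2], every $\varepsilon$-safe relay system consequently has a strict $C^1$ barrier certificate.

## V. Systems With Doubly Exponentially Small Margins

### A. Programs With Noisy Registers

A *program* is a finite list of lines acting on registers $y\in\mathbb R^m$. There are four types of lines.

- A *move* replaces $y$ by $y+y_j(a-e_j)$, where $|a|\le2$ and $a_j=0$. It empties register $j$ and adds multiples of its content to the others.
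- An *addition* replaces $y$ by $y+a$, where $|a|\le1$.
- A *test* leaves $y$ unchanged and selects one of two successor lines according to the sign of $y_j$.
- A *halt* ends the run.

Moves and additions have one prescribed successor. A *$\nu$-run* starts at the first line with $|y|\le\nu$, and an arbitrary vector of $\nu\mathbb B$ is added to $y$ after each executed line.

**Definition 4 (Reliability).** A program is *$(\nu,T)$-reliable* if every $\nu$-run keeps $|y|\le4$, tests only registers of modulus at least $\nu$, and reaches a halt after executing at least $T$ lines.

The next two results are proved in Appendix I. The first turns running time into sensitivity to sensor noise. The second provides a long running time.

**Proposition 2.** Let $0<\varepsilon\le10^{-3}$, and consider a $(200\varepsilon,T)$-reliable program with $m\ge0$ registers and at most $2^b$ lines. For every $n\ge m+2b+4$, there exist a system of the form (2) in $\mathbb R^n$, a point $x_o$, and a closed polyhedron $X_u$ such that:

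1. $\Sigma$ is $\varepsilon$-safe with respect to $(\{x_o\},X_u)$.
2. A solution to $\Sigma$ goes from $x_o$ to $e^{-\varepsilon T}\mathbb B$, and another goes from $0$ to $X_u$.
3. $\delta^*(\Sigma,\{x_o\},X_u)\le e^{-\varepsilon T}$.

**Proposition 3.** Let $\ell,d\ge1$ be integers, $K=2^d$, and $0<\nu\le1/(63\,\ell dK)$. There is a $(\nu,16\,\ell dK^\ell)$-reliable program with $\ell+3$ registers and $32\ell+2$ lines.

### B. Upper Bounds on the Margin

**Theorem 2.** The following statements hold, where $c$ is an absolute constant.

- **S21.** If $n\ge29$ and $0<\varepsilon\le10^{-5}/n$, then
$$\Delta(n,\varepsilon)\le\exp\Big(-\big(c\,n\,\varepsilon\ln(1/\varepsilon)\big)^{-(n-2\lceil\log_2n\rceil-18)}\Big).$$
- **S22.** If $n\ge6$ and $0<\varepsilon\le10^{-3}$, then
$$\Delta(n,\varepsilon)\le\exp\big(-\varepsilon\,(2^{\lfloor n/2\rfloor-2}-1)\big).$$

*Proof.* For S21, set $b=\lceil\log_2n\rceil+5$ and $\ell=n-2b-7$. Then $\ell\ge2$ and $32\ell+2\le2^b$. Let $d$ be the largest integer with $12600\,\ell d\,2^d\varepsilon\le1$, and let $K=2^d$. We have $1\le d\le\log_2(1/\varepsilon)$, and maximality gives $50400\,\ell dK\varepsilon>1$. Propositions 2 and 3, with $\nu=200\varepsilon$, yield
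$$\ln\frac1{\Delta(n,\varepsilon)}\ge16\,\varepsilon\ell dK^\ell\ge\frac{K^{\ell-1}}{3150}\ge\Big(\frac K{3150}\Big)^{\ell-1}.$$
Since $K>1/(50400\,n\varepsilon\log_2(1/\varepsilon))$, S21 follows.

For S22, let $b=\lfloor n/2\rfloor-2$. Apply Proposition 2 to the program without registers that executes $2^b-1$ empty additions and halts. ■

The same systems also limit the search for polynomial certificates.

**Corollary 1.** Consider a system from Proposition 2. Let $B$ be a function whose zero-sublevel set is forward invariant for $\Sigma$, contains $x_o$, and avoids $X_u$. If $B$ agrees on $\mathbb B$ with a polynomial with integer coefficients, of any degree, then the moduli of these coefficients sum to at least $e^{\varepsilon T}$.

*Proof.* By item 2, $B(0)>0$, and $B(x^*)\le0$ for some $x^*\in e^{-\varepsilon T}\mathbb B$. As $B(0)$ is an integer, $B(0)-B(x^*)\ge1$. Every nonconstant monomial has modulus at most $e^{-\varepsilon T}$ at $x^*$, which gives the bound. ■

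## VI. Conclusion

For relay systems, $\varepsilon$-safety implies uniform strong robust safety, and the worst-case loss of margin is doubly exponential. Two gaps remain. For fixed $n\ge29$, the exponent of $1/\varepsilon$ in $\ln(1/\Delta)$ is located only between $n-2\lceil\log_2n\rceil-18$ and $n-1$. For fixed $\varepsilon\le10^{-3}$, the order of $\ln\ln(1/\Delta)$ is located only between $n$ and $n\ln n$. General hyperplane arrangements and state-dependent modes are not treated here.

## Appendix I: Proofs of the Propositions

### A. Proof of Proposition 1

We use Lemmas 2 and 3 of Appendix II, with the constants
$$\eta=\frac{\gamma}{16n^2},\qquad N=\Big\lfloor2n\big(256\,n^2\eta^{-1}\ln(1/\eta)\big)^{n-1}\Big\rfloor,\qquad A=4^{N+1}.\tag{3}$$
Set $r_k=2\delta(3600A/\eta^3)^k$ and $\varepsilon_k=\varepsilon+4nk\eta$. We prove the following claim by induction on $k\in\{0,\dots,n\}$.

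**Claim 1.** Let $\phi$ solve $\Sigma_{\varepsilon,\delta}$ on $[\alpha,\beta]$. Suppose that, at every time, at most $k$ coordinates of $\phi$ have modulus less than $r_k$. Then some $\varepsilon_k$-solution on $[\alpha,\beta]$ stays within $r_k$ of $\phi$.

For $k=n$, the hypothesis is automatic and $\varepsilon_n\le\varepsilon+\gamma$. The proposition then follows with $\Gamma=r_n/\delta$, since $\ln\Gamma\le2nN$.

For $k=0$, the noise changes no sign, so $\phi$ is itself an $\varepsilon$-solution. Now let $k\ge1$ and $\alpha<\beta$, and put
$$r=r_{k-1},\qquad \rho=3Ar,\qquad h=20\rho/\eta^2,\qquad L=6h,$$
so that $r_k=10L/\eta$.

**1st step: locating the faces.** Let $\Omega$ be the closed set of times at which at least $k$ coordinates have modulus at most $L$. At such a time, exactly $k$ coordinates do so, and the others have modulus at least $r_k>L$. On each component of $\Omega$, the set $I$ of these $k$ indices and the signs $s$ of the other coordinates are therefore constant. By P1, $\dot\phi\in F(0,s)+\varepsilon\mathbb B$ on that component.

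Call a time *deep* if at least $k$ coordinates have modulus at most $r$. At an endpoint of a component other than $\alpha$ and $\beta$, we have $|\phi_I|=L$. Thus, a component containing a deep time either equals $[\alpha,\beta]$ or has length at least $(L-r)/2$. There are finitely many such components, which we list in order as $C_1,\dots,C_m$.

Let $a_j'$ and $b_j'$ be the first and last deep times in $C_j$, and set $b_0'=\alpha$ and $a'_{m+1}=\beta$. Each nondegenerate interval $[b_j',a_{j+1}']$ has no deep time in its interior. By continuity, it satisfies the hypothesis of the claim for $k-1$. We obtain on it an $\varepsilon_{k-1}$-solution $\psi_j$ within $r$ of $\phi$. If $m=0$, we are done.

**2nd step: connecting to a face.** Fix $C_j$, with its data $(I,s)$. Let $b$ be the first time after $b_j'$ at which $|\phi_I|=\rho$. On $[b_j',b]\subset C_j$, the path $(\psi_j)_I$ is a transverse $\varepsilon_{k-1}$-solution in $2\rho\mathbb B$. Its norm goes from at most $2r$ to at least $\rho-r\ge2Ar$. By Lemma 3(c), a transverse $(\varepsilon_k-2\eta)$-solution in $4\rho\mathbb B$ joins $0$ to $(\psi_j)_I(b)$. If $b+h>\beta$, extend $\psi_j$ using P3.

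If no such time $b$ exists, then $j=m$. In this case, set $b=\beta$ and replace $\psi_m$ by a solution on $[\beta,\beta+h]$ starting from $(0,\phi_J(\beta))$. The transverse connection is then trivial.

Symmetrically, let $a$ be the last time before $a_j'$ at which $|\phi_I|=\rho$, and set $p=\psi_{j-1}(a)$. In reversed time, Lemma 3(c) joins $p_I$ to $0$ with the same bounds. If no such time exists, then $j=1$, and we set $a=\alpha$ and $p=(0,\phi_J(\alpha))$.

**3rd step: concatenation.** Lemma 2 gives an $\varepsilon_k$-solution $\chi_j$ on $[a,b+h]$ from $p$ to $\psi_j(b+h)$. On $[a,b+h]\cap[\alpha,\beta]$, it stays within $9L/\eta+4h\le r_k$ of $\phi$. This interval lies in $C_j$, because $\rho+2h<L$. The intervals associated with different $j$ are thus disjoint. Using the $\chi_j$ on them and the $\psi_j$ elsewhere proves the claim. ■

### B. Proof of Proposition 2

We may assume $n=m+2b+4$. Any further coordinates start at zero, have zero nominal velocity, and are ignored by $f$ and $X_u$.

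**1st step: the system.** Write $x=(w,p,q,Y)$. Here $w\in\mathbb R^2$ is a clock, $Y\in\mathbb R^m$ stores the registers, and $p,q\in\mathbb R^{b+1}$, indexed from $0$, store line numbers. Give the lines distinct codes in $\{-1\}\times\{-1,1\}^b$, and regard unused codes as halts.

On the orthants where $p_0>0$ and $q_0>0$, let $f=f^*$, where $f^*$ has its $p_0$- and $q_0$-components equal to $1$ and all others zero. On the remaining orthants, use the following table, in which the current line is the one with code $\operatorname{sgn}p$.

| Phase | $\operatorname{sgn}w$ | $\dot w$ | $\dot p$ | $\dot q$ | $\dot Y$ |
|---|---|---|---|---|---|
| 1 | $(+,+)$ | $(-1,1)$ | $0$ | $-\operatorname{sgn}q$ | $V$ |
| 2 | $(-,+)$ | $(-1,-1)$ | $0$ | $\frac12\,$(code of the successor) | $0$ |
| 3 | $(-,-)$ | $(1,-1)$ | $-\operatorname{sgn}p$ | $0$ | $0$ |
| 4 | $(+,-)$ | $(1-10\varepsilon,1)$ | $\frac12\operatorname{sgn}q$ | $0$ | $0$ |

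We take $V=\frac12(a-e_j)\operatorname{sgn}Y_j$ for a move, $V=a/16$ for an addition, and $V=0$ for a test. The successor of a test is determined by $\operatorname{sgn}Y_j$. For a halt, the first row is replaced by $\dot w=(1,1)$, $\dot p=\operatorname{sgn}p$, $\dot q=0$, $\dot Y=0$. Entries that remain undefined are zero.

Let $X_u=\{p_0\ge1,\ q_0\ge1\}$. The point $x_o$ has $w=(-\frac12,-\frac12)$, $p=0$, $Y=0$, and $q$ equal to half the code of the first line.

**2nd step: one cycle.** Call a state *ready at scale* $\sigma>0$ if $w=(\sigma,0)$, $\operatorname{sgn}p$ is a code, all $|p_i|$ and $|q_i|$ lie in $[\sigma/3,2\sigma/3]$, and $|Y|\le\sigma/4$. Such a state represents the current line and the registers $y=16Y/\sigma$.

Consider an $\varepsilon$-solution from a ready state that represents a nonhalting configuration of a $200\varepsilon$-run. Within each phase, the estimates below hold as long as the bits being read and the tested register keep their signs. The same estimates show that these signs persist until the phase ends.

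The clock crosses each half-axis transversally. It returns to a point $(\sigma^+,0)$ with
$$1-18\varepsilon\le\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^3\frac{1-11\varepsilon}{1+\varepsilon}\le\frac{\sigma^+}\sigma\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^3\frac{1-9\varepsilon}{1-\varepsilon}\le1-\varepsilon,\tag{4}$$
and each phase lasts $(1\pm8\varepsilon)\sigma$.

Over two phases, a coordinate with zero nominal velocity drifts by at most $3\varepsilon\sigma$. Hence $p$ keeps its signs in phases 1 and 2. So does a tested register, whose modulus is initially at least $200\varepsilon\sigma/16$.

The vector $q$ reaches zero in phase 1 and stays there until that phase ends. In phase 2 it acquires the signs of the successor's code, and its entries then have modulus $(\frac12\pm9\varepsilon)\sigma$ until the cycle ends. Likewise, $p$ is erased in phase 3 and acquires these signs and moduli in phase 4. Throughout the cycle, $\min\{p_0,q_0\}<0$.

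During a move, $Y_j$ reaches zero within time $(\sigma/4)/(\frac12-\varepsilon)$ and stays there for the rest of phase 1. For $i\ne j$, the derivative of $Y_i+a_iY_j$ has modulus at most $3\varepsilon$ during phase 1, including on $Y_j=0$.

Let $\hat y$ be the error-free result of the line. Reliability gives $|\hat y|\le4$. For each type of line, the preceding bounds show that the final value $Y^+$ satisfies $|Y^+-\sigma\hat y/16|\le7\varepsilon\sigma$. By (4),
$$|16Y^+/\sigma^+-\hat y|\le4\cdot19\varepsilon+(1+19\varepsilon)\,112\varepsilon\le200\varepsilon .$$
The cycle therefore ends in a ready state that represents the next configuration of a $200\varepsilon$-run.

**3rd step: safety and its loss.** An $\varepsilon$-solution from $x_o+\varepsilon\mathbb B$ completes phases 3 and 4 with $q_0<0$. It then reaches a ready state for the first line, with $0.98\le\sigma\le1$ and $|Y|\le3\varepsilon$. From there it simulates a $200\varepsilon$-run, and so it reaches a halt. Afterwards, it remains in phase 1 with $p_0<0$. This proves item 1.

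By (4), the unperturbed solution reaches the halt at a point $x^*$ with $|x^*|\le(1-\varepsilon)^T\le e^{-\varepsilon T}$. Moreover, $f^*\in F(x)$ whenever $p_0,q_0\ge0$, so $t\mapsto tf^*$ solves $\Sigma$. This proves item 2. Finally, for $\delta\ge e^{-\varepsilon T}$, the path $t\mapsto x^*+tf^*$ solves $\Sigma_{\delta,\delta}$ and reaches $X_u$. This proves item 3. ■

### C. Proof of Proposition 3

The program is an $\ell$-digit counter in base $K$. It has digit registers $u_1,\dots,u_\ell$ and auxiliary registers $v,v',z$. The $K$ digit values are the odd multiples of $1/K$ in $(-1,1)$. Each has a unique expansion $\sum_{i=1}^ds_i2^{-i}$ with $s_i\in\{-1,1\}$.

**1st step: the program.** A *reversal* of a digit register $u$ is the following routine. To empty a register is to apply a move with $a=0$.

1. Empty $v$.
2. Empty $z$.
3. Add $-1+1/(2d)$ to $z$.
4. Test $u$, and let $s$ be its sign.
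5. Add $(-s/2,\ s,\ 1/d)$ to $(u,v,z)$, using one line for each value of $s$.
6. Empty $v'$.
7. Move $u$ to $v'$ with factor $2$.
8. Move $v'$ to $u$.
9. Move $v$ to $v'$ with factor $1/2$.
10. Move $v'$ to $v$.
11. Test $z$, and return to 4 if it is negative.
12. Empty $u$.
13. Move $v$ to $u$.

The routine has $14$ lines. Without errors, it performs $(u,v)\mapsto(2u-s,(v+s)/2)$ exactly $d$ times. It thus reverses the word $s_1\cdots s_d$ after executing $8d+5$ lines.

The main program first adds $-1+1/K$ to all digits, and then repeats the following *round*. Each digit is reversed twice. Next, starting from $i=1$, the program adds $2/K-1$ to $u_i$ and tests $u_i$. If the sign is negative, it adds $1$ to $u_i$ and begins a new round. If the sign is positive, it adds $-1$ to $u_i$ and passes to $i+1$, or halts when $i=\ell$.

There are $32\ell+2$ lines in total. Without errors, each round increments the counter by one. The run then has $K^\ell$ rounds, each executing between $16\ell d$ and $29\ell d$ lines, and all registers have modulus at most $2$.

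**2nd step: a reversal corrects errors.** We compare a $\nu$-run with the error-free run, checking inductively that all tests agree. Suppose that a reversal starts with an error of at most $47\ell d\nu$ in $u$. Let $\alpha_i$ and $\beta_i$ be the errors in $u$ and $v$ after $i-1$ passes through instructions 4–11. Following these instructions gives
$$\alpha_1\le(47\ell d+3)\nu,\qquad \beta_1\le3\nu,\qquad \alpha_{i+1}\le2\alpha_i+13\nu,\qquad\beta_{i+1}\le\tfrac12(\beta_i+15\nu).$$
Since $63\ell dK\nu\le1$, it follows that
$$\alpha_i+13\nu\le2^{i-1}/K,\qquad \beta_i\le15\nu .$$
At its $i$th test, the error-free value of $u$ has modulus at least $2^{i-1}/K$. At each test of $z$, the error is at most $9d\nu$, while the error-free modulus is at least $1/(2d)\ge10d\nu$. All these tests therefore see the correct sign and a modulus of at least $\nu$. After instruction 13, the error in $u$ is at most $18\nu$.

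**3rd step: the whole run.** At most $29\ell d$ lines are executed before the same digit is reversed again or the program halts. Its error thus remains at most $18\nu+29\ell d\nu\le47\ell d\nu$. The same bound holds before its first reversal. It is at most $1/K-\nu$, so the tests in the increment also see the correct sign and a modulus of at least $\nu$.

This closes the induction. The auxiliary registers are emptied in every reversal, and all errors remain at most $1$. Hence $|y|\le4$ throughout. ■

## Appendix II: Intermediate Results

We keep the constants in (3) and consider relay systems in $\mathbb R^k$, $k\le n$. All disturbance levels in the statements are assumed to be at most $1$.

**Lemma 1.** Let $\phi$ be an $\varepsilon$-solution in $r\mathbb B$ that starts from $p$ and either ends at $0$ or is defined on $[0,\infty)$. Then an $(\varepsilon+\eta)$-solution in $r\mathbb B$ goes from $p$ to $0$ in time at most $r/\eta$.

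*Proof.* Set $t=(r/\eta)(1-e^{-\eta\theta/r})$ and $\psi(t)=e^{-\eta\theta/r}\phi(\theta)$. Then $\operatorname{sgn}\psi(t)=\operatorname{sgn}\phi(\theta)$ and $\dot\psi(t)=\dot\phi(\theta)-(\eta/r)\phi(\theta)$. If the domain of $\phi$ is unbounded, then $\psi$ extends continuously by $\psi(r/\eta)=0$. ■

**Lemma 2.** Fix $I,J,s$ as in Section II-B. Let $\rho>0$, $h=20\rho/\eta^2$, and $L=6h$. Assume the following.

- The absolutely continuous path $\phi:[a,b]\to\mathbb R^k$ satisfies $\dot\phi\in F(0,s)+\varepsilon\mathbb B$, $|\phi_I|\le L$, and $s_j\phi_j\ge L$ for $j\in J$. Also, $|\phi_I(a)|,|\phi_I(b)|\le\rho$.
- The point $p$ satisfies $|p-\phi(a)|\le\rho$, and $\psi$ is an $\varepsilon$-solution on $[b,b+h]$ with $|\psi(b)-\phi(b)|\le\rho$.
- Transverse $\varepsilon$-solutions in $4\rho\mathbb B$ join $p_I$ to $0$ and $0$ to $\psi_I(b)$.

Then there is an $(\varepsilon+2\eta)$-solution $\chi$ on $[a,b+h]$, from $p$ to $\psi(b+h)$, such that $\chi_I$ vanishes at some time, $s_j\chi_j\ge3h$ for $j\in J$, and $|\chi-\phi|\le9L/\eta$ on $[a,b]$.

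*Proof.* Let $\tau=4\rho/\eta$, so that $h=5\tau/\eta$. We concatenate four $(\varepsilon+\eta)$-solutions of the frozen system.

1. By Lemma 1 and lifting, go from $p$ to the subspace $x_I=0$ in time at most $\tau$.
2. Omit this piece if $b-a\le\tau$. Otherwise, divide $[a,b]$ into $\max\{1,\lfloor\eta(b-a)/(2L)\rfloor\}$ equal intervals, each of length at most $4L/\eta$. Let $\bar\phi$ be the corresponding piecewise linear interpolant of $\phi$. By convexity, its slopes lie in $F(0,s)+\varepsilon\mathbb B$. Their $I$-parts have norm at most $\eta$: with one interval the bound is $2\rho/\tau$, and with several, each interval has length at least $2L/\eta$. Follow $(0,\bar\phi_J(t)+\zeta)$, where the constant $\zeta$ ensures continuity and satisfies $|\zeta|\le\rho+\tau$.
3. By Lemma 1 in reversed time and lifting, go in time at most $\tau$ to a point $\psi(b)+\xi$ with $\xi_I=0$. Adding the errors, including $2\tau$ if piece 2 was omitted, gives $|\xi|\le2\rho+4\tau\le\eta h$.
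4. Follow $\psi(t)+(1-(t-b)/h)\xi$ for $t\in[b,b+h]$. Here $\psi$ is a frozen $\varepsilon$-solution, because $s_j\psi_j\ge L-\rho-2h>0$.

The total duration differs from $b-a+h$ by at most $2\tau$. Rescale time affinely to $[a,b+h]$, and call the result $\chi$. This changes velocities by at most $4\tau/h\le\eta$.

The path $\chi_J$ stays within $\rho+2h+5\tau\le3h$ of $\operatorname{co}\phi_J([a,b])$. Thus $s_j\chi_j\ge3h$, and $\chi$ is an $(\varepsilon+2\eta)$-solution of the original system.

If piece 2 was omitted, then $|\chi-\phi|\le\rho+4\tau$ on $[a,b]$. Otherwise, $\chi$ visits $(0,\bar\phi_J(t)+\zeta)$ at a time within $3\tau$ of $t$. Since $|\bar\phi-\phi|\le8L/\eta$, we obtain
$$|\chi(t)-\phi(t)|\le6\tau+8L/\eta+\rho+\tau\le9L/\eta.\qquad\blacksquare$$

The last lemma makes solutions pass through a grid with finitely many directions. Put
$$g=1+\eta/24,\qquad W=\eta^{-4n},\qquad M=51N/\eta .$$
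Let $Q$ be the set of points $q\in\mathbb R^k\setminus\{0\}$ such that every nonzero $|q_i|$ is an integer power of $g$ and is at least $W^{-n}|q|$. Then $gQ=Q$. Since $\ln g\ge\eta/25$, the number of points of $Q$ with norm $1$ is at most
$$2k\big(3+2n\ln W/\ln g\big)^{k-1}\le N .$$
Hence $Q$ has at most $N$ directions, and
$$\sum_{q\in Q\cap2r\mathbb B}|q|\le\frac{2rNg}{g-1}\le\frac{50\,rN}\eta\qquad\text{for all } r>0.\tag{5}$$
Furthermore, $256n^2\le\eta^{-2}$ gives $N\le2n\eta^{-4(n-1)}$. It follows that $W\ge6M$. We also have $W\eta^2\ge240$.

**Lemma 3.** Let $\phi$ be an $\varepsilon$-solution on $[0,T]$ in $\mathbb R^k$, let $r>0$, and set $\varepsilon'=\varepsilon+(4k-3)\eta$.

- **(a)** If $T=|\phi(0)|/4>0$, then some $\varepsilon'$-solution on $[0,T]$ with the same endpoints meets $Q$.
- **(b)** If $|\phi|\le r$ and $T\ge Mr$, then $(\varepsilon'+\eta)$-solutions in $2r\mathbb B$ join $\phi(0)$ to $0$ and $0$ to $\phi(T)$.
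- **(c)** If $|\phi|\le r$ and $|\phi(T)|\ge A|\phi(0)|$, then an $\varepsilon'$-solution in $2r\mathbb B$ joins $0$ to $\phi(T)$.

*Proof.* We use induction on $k$. Statement (a) will follow from (b) in lower dimensions, while (b) and (c) will follow from (a). By P3, the solution in (a) always has norm between $|\phi(0)|/2$ and $3|\phi(0)|/2$.

*Proof of (a).* Let $\mu=|\phi(0)|$. Start with the time window $[\mu/16,3\mu/16]$, of length $\ell=\mu/8$. Let $J$ consist of one index $j$ with $|\phi_j(0)|=\mu$. Then $|\phi_j|\ge2\ell$ on the window for all $j\in J$.

Suppose that some $i\notin J$ satisfies $|\phi_i(t)|>4\ell/W$ at a time $t$ of the window. Add $i$ to $J$, pass to a subwindow of length $\ell/W$ containing $t$, and call the new length $\ell$. The property $|\phi_j|\ge2\ell$ for $j\in J$ is preserved. After at most $k-1$ repetitions, we have $\ell\ge\mu W^{1-n}/8$, and the remaining indices $I$ satisfy $|\phi_I|\le\rho:=4\ell/W$ on the window.

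Assume first that $I\ne\emptyset$. Then $h=20\rho/\eta^2\le\ell/3$, so $L=6h\le2\ell$. Write the window as $[a,b+h]$. We have $b-a\ge2\ell/3\ge M\rho$. Apply (b) to the transverse system on $[a,b]$, and then Lemma 2 with $p=\phi(a)$ and $\psi=\phi|_{[b,b+h]}$. This modifies $\phi$ inside the window into an $(\varepsilon'-\eta)$-solution. At some time $t^*$ of the window, it visits a point $x$ with $x_I=0$ and
$$|x_j|\ge240\,\ell/W\ge30\,\mu W^{-n}\qquad\text{for all } j\in J .$$
If $I=\emptyset$, as is always the case for $k=1$, then any time $t^*$ of the window has this property without modification.

For $j\in J$, the $j$th coordinate keeps its sign on the interval $|t-t^*|\le|x_j|/24$, which lies in $[0,T]$. Add to this coordinate a tent function supported on that interval and having the sign of $x_j$. Choose its height in $[0,(g-1)|x_j|]$ so that the modulus at $t^*$ becomes a power of $g$. Its slope has modulus at most $\eta$, and no sign changes. The resulting $\varepsilon'$-solution is in $Q$ at time $t^*$.

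*Proof of (b).* We may assume that $\phi$ never vanishes. Set $t_0=0$ and $t_{j+1}=t_j+|\phi(t_j)|/4$ for as long as $t_{j+1}\le T$. This sequence is finite, and its last term is at least $T-r/4$.

Applying (a) on each $[t_j,t_{j+1}]$ gives an $\varepsilon'$-solution in $2r\mathbb B$ with the same endpoints as $\phi$. On the $j$th interval it visits a point $q_j\in Q$ with $t_{j+1}-t_j\le|q_j|/2$. If no point occurred for three indices, (5) would give $T\le50rN/\eta+r/4<Mr$. Some point is therefore visited at two distinct times.

Repeating the loop between these times gives a solution in $2r\mathbb B$ on $[0,\infty)$ that starts from $\phi(0)$. It also gives one on $(-\infty,0]$ that ends at $\phi(T)$. Lemma 1, in both time directions, proves (b).

*Proof of (c).* We may assume $\phi(0)\ne0$. For $j=0,\dots,N+1$, let $t_j$ be the first time at which $|\phi|=4^j|\phi(0)|$. By P3, the intervals $[t_j,t_j+|\phi(t_j)|/4]$, $j\le N$, are disjoint and lie in $[0,T]$.

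Applying (a) on each of them gives an $\varepsilon'$-solution in $2r\mathbb B$ that visits points $q_0,\dots,q_N\in Q$ of strictly increasing norms. Two of these have the same direction, say $q_l=\lambda q_j$ with $l>j$ and $\lambda>1$. By P2, the copies of the arc from $q_j$ to $q_l$ scaled by $\dots,\lambda^{-2},\lambda^{-1}$ are $\varepsilon'$-solutions. They fit end to end, and their durations have a finite sum. Their concatenation joins $0$ to $q_j$, from which we continue to $\phi(T)$. ■
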